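# HOW MANY LEARNING RATES DOES RETUNING NEED? TWO ATTAIN EVERY LINEAR FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent with one learning rate per update produces only filters that commute with the curvature. After a task change, an optimally retuned schedule can therefore lose to the old filter at every update budget. We show that a second learning rate removes this obstruction, and we determine the budget it needs. Split $p$ coordinates into $m\ge2$ groups of arbitrary sizes, each with its own schedule, and take a generic curvature. If $m^2+2\le p$ or $m=p$, the filters attainable in $K$ updates form a set of dimension exactly $\min(mK,p^2)$. Near a generic nominal schedule, retuning then never loses to preservation if and only if $mK\ge p^2$. For other $m$, we locate the threshold within $3p$ updates. Globally, every real $p\times p$ matrix is the exact filter of a positive schedule with $p^2/(m-1)+O(p)$ updates. If past gradients may be reused with groupwise weights, the required budget falls to $\Theta(p/\sqrt m)$. In particular, tuned coordinatewise weights minimize a generic quadratic exactly in $2\sqrt p+7$ gradient evaluations, whereas scalar weights need $p$.

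## 1 INTRODUCTION

A finite run of gradient descent on a quadratic loss applies a linear filter to the data, and the learning-rate schedule selects this filter. Anonymous (2027) asks whether one should retune the schedule or preserve the old filter after a task change. That paper treats a single learning rate. It finds a correction space of dimension $\min(K,p)$ at distinct steps and further one-sided corrections at equal steps. Its synthetic sweep favors preservation in 316 of 324 limiting comparisons.

One cause of such failures is independent of the budget. A single schedule cannot leave the eigenbasis of the current curvature, so it reaches at most $p$ of the $p^2$ dimensions of filter space. Fine-tuning, however, often uses different learning rates for different layers (Howard & Ruder, 2018), and these may be tuned separately at each update (Maclaurin et al., 2015; Antoniou et al., 2019). Such updates do not commute, and the description by one scalar polynomial no longer applies. This leads to our question:

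*How many learning rates, and how many updates, does retuning need to reach the unrestricted optimal filter?*

Two learning rates are enough. Moreover, each tuned number adds a new dimension until all $p^2$ dimensions are filled.

**Our Contributions.**

1. **Which corrections a layerwise budget permits.** We prove the dimension formula $\min(mK,p^2)$ for $m^2+2\le p$ and for $m=p$. It holds in every step box, including boxes of small stable steps.
2. **When retuning is always at least as good.** In the same range, $mK\ge p^2$ is the exact condition. At or above it, retuning attains the oracle after every small task change. Below it, there are arbitrarily small changes after which preservation beats every schedule.
3. **Which filters are attainable globally.** Positive layerwise schedules attain all of them in $\Theta(p^2/m)$ updates. With gradient memory, the required number is $\Theta(p/\sqrt m)$.

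## 2 RELATED WORK

**Finite computation and schedule design.** The closest work is Anonymous (2027), whose model and risk comparison we adopt. Sonthalia et al. (2024) identify the regularizer of a scalar schedule. Other work optimizes scalar schedules for convergence (Agarwal et al., 2021; Jeong & Hong, 2026) or stochastic risk (Bordelon & Mori, 2026; Li et al., 2026). Optimal diagonal preconditioning chooses one fixed rescaling (Qu et al., 2022). Our filters come from rescalings that change at every update.

**Controllability and matrix factorization.** That two generic generators can produce a whole matrix group is a familiar principle (Lloyd, 1995). Classical accessibility arguments guarantee one new dimension per step (Jakubczyk & Sontag, 1990), whereas we need $m$. Kiani et al. (2020) observe a parameter-counting threshold numerically for alternating unitary evolutions. Huhtanen & Perämäki (2015) and Ye & Lim (2016) factor complex matrices into circulant and diagonal, or Toeplitz, factors. These results do not cover our factors, which share one symmetric matrix and have real positive parameters.

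**Techniques.** Proving maximal rank by a block-triangular degeneration is standard in interpolation theory (Alexander & Hirschowitz, 1995; Draisma, 2008). Our degeneration uses directions that the Jacobian misses, a phenomenon that Anonymous (2027) studies at equal steps. Our method with memory uses the two-pass evaluation idea of Paterson & Stockmeyer (1973). Related constructions are block Krylov inverses (Eberly et al., 2006), which use additional dense block operations, and node-variant graph filters (Segarra et al., 2017), whose parameter count is linear in the number of rounds.

## 3 PRELIMINARIES

**Notations.** Throughout, $2\le m\le p$ and $[p]=\{1,\dots,p\}$. The coordinates are partitioned into $m$ nonempty groups with coordinate projectors $P_1,\dots,P_m$, and $\mathcal D=\operatorname{span}\{P_1,\dots,P_m\}$. We write $\mathcal P_n$ for the real polynomials of degree less than $n$. "Almost every" (a.e.) refers to Lebesgue measure, or to Haar measure on $SO(p)$.

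**Problem Setup.** A filter $F\in\mathbb R^{p\times p}$ estimates a target $\theta$ by $Fz$. Its risk is $\mathcal R(F)=\mathbb E\|Fz-\theta\|_W^2$, with $W\succ0$ fixed. Let $\Sigma=\mathbb E[zz^\top]\succ0$, and let $F^\star=\mathbb E[\theta z^\top]\Sigma^{-1}$ be the oracle filter. Completing the square gives

$$\mathcal R(F)-\mathcal R(F^\star)=\|F-F^\star\|_\Sigma^2,\qquad \|X\|_\Sigma^2:=\operatorname{tr}(X^\top WX\Sigma). \tag{1}$$

A task is a triple $(S,\Sigma,F^\star)$, where $S\succ0$ is the curvature of the training loss.

**Definition 1 (Layerwise filter).** A schedule $\boldsymbol\alpha\in\mathbb R^{K\times m}$ defines $D_k=\sum_j\alpha_{kj}P_j$ and the updates $x_k=x_{k-1}+D_kS(z-x_{k-1})$ from $x_0=0$. Thus $x_K=F_{\boldsymbol\alpha}(S)z$, where

$$F_{\boldsymbol\alpha}(S)=I-R,\qquad R=(I-D_KS)\cdots(I-D_1S). \tag{2}$$

We call $R$ the *residual*. A schedule is *positive* if all its entries are positive. It is *tied* if every $D_k$ is a multiple of $I$, as with a single learning rate.

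Let $d_K(S)$ be the largest rank of the Jacobian of $\boldsymbol\alpha\mapsto F_{\boldsymbol\alpha}(S)$. This map is polynomial, so a.e. schedule has that rank, and the image of every step box $\mathcal A=[\underline\alpha,\overline\alpha]^{K\times m}$ with $0<\underline\alpha<\overline\alpha$ has dimension $d_K(S)$.

**Retuning and preservation.** Fix a nominal curvature $S_0$ and a schedule $\boldsymbol\alpha_0$ in the interior of $\mathcal A$. Following Anonymous (2027), we take $F_0=F_{\boldsymbol\alpha_0}(S_0)$ to be the nominal oracle. On a new task, put

$$\Delta\mathcal R=\min_{\boldsymbol\alpha\in\mathcal A}\mathcal R(F_{\boldsymbol\alpha}(S))-\mathcal R(F_0).$$

Retuning is *safe* if $\Delta\mathcal R\le0$ whenever $(S,F^\star)$ is sufficiently close to $(S_0,F_0)$. Schedules may depend on the task, and the budget counts only updates.

## 4 MAIN RESULTS

### 4.1 Attainable Dimension under a Fixed Budget

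Put $K_1=p\lceil (p-1)/(m-1)\rceil$.

**Theorem 4.1 (Layerwise attainable geometry).** *For every partition and a.e. $S\succ0$, the following hold.*

*(a) If $m^2+2\le p$ or $m=p$, then $d_K(S)=\min(mK,p^2)$ for every $K$.*

*(b) For every $m$ and every $K\ge K_1$, the Jacobian has rank $p^2$ at a.e. tied schedule.*

*(c) For every $m$, the least $K$ with $d_K(S)=p^2$ lies between $p^2/m$ and $p^2/m+3p$.*

**Discussion of Theorem 4.1.** Group sizes play no role. Giving a single coordinate its own learning rate raises the limiting dimension from $p$ to $p^2$. Part (a) cannot be obtained by linearizing at a tied schedule when $K>p$. There, the $K$ directions that change all groups equally commute with $S$, so the rank is at most $(m-1)K+p$. The missing directions appear at second order.

### 4.2 The Budget at Which Retuning Becomes Safe

**Theorem 4.2 (Retuning threshold).** *Fix a partition and a step box. For a.e. $S_0$ and a.e. $\boldsymbol\alpha_0$, the following hold.*

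*(a) If $d_K(S_0)=p^2$, then for every task with $(S,F^\star)$ near $(S_0,F_0)$, some schedule in the box has filter exactly $F^\star$. Hence $\Delta\mathcal R=-\|F_0-F^\star\|_\Sigma^2$.*

*(b) If $mK<p^2$, then $\Delta\mathcal R>0$ on the task $(S,\Sigma,F_0)$ for a.e. $S\succ0$.*

*In particular, if $m^2+2\le p$ or $m=p$, retuning is safe if and only if $mK\ge p^2$. When $K\ge K_1$, the conclusion of (a) also holds for a.e. tied $\boldsymbol\alpha_0$.*

**Discussion of Theorem 4.2.** At or above the threshold, retuning strictly helps whenever the oracle moves. It absorbs both a rotation of the curvature and a nonsymmetric oracle drift. The last statement applies to nominal schedules of the kind studied by Anonymous (2027): untying the learning rates at retuning time is enough.

### 4.3 Global Attainability

**Theorem 4.3 (Every filter is attainable).** *For every partition and a.e. $S\succ0$, every real $p\times p$ matrix equals $F_{\boldsymbol\alpha}(S)$ for a positive $K$-step schedule, provided that*

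$$K\ge\frac{p(p-1)}{m-1}+7p+3.$$

*If $K<p^2/m$, the filters of all real schedules form a null set.*

**Discussion of Theorem 4.3.** Plain gradient descent with two learning rates can reproduce any linear estimator exactly. Examples are ridge regression with an arbitrary penalty matrix and the filter of an unrelated task. The construction uses steps above the stability limit. Some such steps are necessary, since stable steps make $R$ nonexpansive in the norm induced by $S$.

For $m=2$, the exceptional set in Theorems 4.1 and 4.3 can be avoided explicitly. It suffices that $S$ have distinct eigenvalues and that its eigenvectors satisfy $u_a^\top P_1u_b\ne0$ for all $a\ne b$.

### 4.4 A Square-Root Saving from Memory

A *layerwise method with memory* has the form

$$g_i=S(z-x_i),\qquad x_k=\sum_{i=0}^{k-1}D_{ki}\,g_i,\qquad D_{ki}\in\mathcal D,\quad x_0=0. \tag{3}$$

The weights may have either sign. Layerwise momentum and iterate averaging are special cases.

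**Theorem 4.4 (Attainability with memory).** *For every partition and a.e. $S\succ0$, every real $p\times p$ matrix is the filter of a method (3) with*

$$K=2\left\lceil \frac{p}{\lfloor\sqrt{m-1}\rfloor}\right\rceil+1 .$$

*If $mK(K+1)<2p^2$, the attainable filters form a null set.*

**Discussion of Theorem 4.4.** Take $m=p$ and $F=I$. One set of weights, depending only on $S$, then returns the exact minimizer for every $z$ within $2\sqrt p+7$ gradient evaluations. With scalar weights, including the adaptive ones of conjugate gradients, $x_K$ lies in $\operatorname{span}\{Sz,\dots,S^Kz\}$. For generic $S$ and $z$, this space contains $z$ only if $K\ge p$. Black-box lower bounds are not contradicted, because our weights are tuned to $S$.

### 4.5 Proof Strategy

**Controlling one column at a time.** We work in the eigenbasis of $S$. A tied step of size $1/\lambda_b$ erases eigendirection $b$, so perturbations of later steps do not affect column $b$ of the residual. We divide the schedule into phases, each ending close to such a step. After rescaling, the Jacobian becomes block triangular, and each diagonal block is a rational interpolation problem (Appendix A).

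**Recovering the hidden directions.** Untying a step gives $m-1$ off-diagonal directions. The last direction appears when we place a small untied perturbation in each phase and vary the common step sizes before it. Each variation adds a pole to the interpolation space. The locations of these perturbations determine which column receives each direction, so none need be wasted (Appendix B).

**From local to global.** Near a schedule with zero residual, we can produce any small triangular matrix to first order. Tied steps restore the scale, and Gaussian elimination gives every matrix (Appendix C). Appendices D and E treat retuning and memory.

## 5 DISCUSSION AND CONCLUSION

The commuting restriction on finite-step regularization disappears as soon as two groups have separate learning rates. Generically, the remaining local restriction is the number of tuned parameters.

Two gaps remain. We do not prove the exact dimension formula when $\sqrt{p-2}<m<p$, and the leading terms of the global bounds differ by the factor $m/(m-1)$. Our results also concern exact arithmetic and population-optimal tuning. They do not bound the precision of the schedules or the size of the neighborhood in Theorem 4.2.

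## A COORDINATES AND GENERICITY

Write $S=U\operatorname{diag}(\lambda_1,\dots,\lambda_p)U^\top$, with $U=(u_1,\dots,u_p)\in SO(p)$. The eigenvalues are positive, distinct, and labelled in any order. We express matrices in this eigenbasis, so $P_j$ has entries $v^j_{ab}=u_a^\top P_ju_b=v^j_{ba}$.

Near tied schedules we use the coordinates

$$D_k=t_k^{-1}\Big(I-\sum_{j<m}\delta_{kj}P_j\Big),$$

and call $t_k\neq0$ the *node* of step $k$. At $\delta=0$, the residual is diagonal with entries $\rho(\lambda_a)$, where $\rho(x)=\prod_k(1-x/t_k)$. The product rule gives

$$\frac{\partial R_{ab}}{\partial\delta_{kj}}\bigg|_{\delta=0}=\frac{\lambda_b\,v^j_{ab}}{t_1\cdots t_K}\,w_k(\lambda_a,\lambda_b),\qquad w_k(x,y)=\prod_{i>k}(t_i-x)\prod_{i<k}(t_i-y). \tag{A.1}$$

**Lemma A.1 (Interpolation in one column).** *Fix the eigenvalues, an index $b$, and a set $\mathcal I\subseteq[p]\setminus\{b\}$. Let $\mathcal H_1\supseteq\dots\supseteq\mathcal H_{m-1}$ be spaces of the form $\mathcal H_j=\mathcal P_{n_j}/\pi_j$, where $n_j\ge1$ and the polynomial $\pi_j$ is nonzero at $\lambda_a$ for $a\in\mathcal I$. If $\sum_jn_j\ge|\mathcal I|$, then for a.e. $U$ the vectors*

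$$\big(v^j_{ab}\,h(\lambda_a)\big)_{a\in\mathcal I},\qquad j<m,\quad h\in\mathcal H_j,$$

*span $\mathbb R^{\mathcal I}$. Also, for a.e. $U$, we have $v^1_{ab}\ne0$ for all $a\ne b$.*

*Proof.* Minors are analytic on the connected manifold $SO(p)$, so one example suffices for each assertion. The sign of a basis vector is immaterial.

Choose a unit vector $u_b$ with $P_ju_b\ne0$ for all $j$. These $m$ vectors are independent and sum to $u_b$. Hence the projections $y_j$ of $P_ju_b$ onto $u_b^\perp$, for $j<m$, are independent, and $v^j_{ab}=u_a^\top y_j$ for $a\ne b$. Taking $u_a$ parallel to $y_1$ proves the second assertion.

Since the spaces $\mathcal H_j$ are nested, applying Gram–Schmidt to $y_1,\dots,y_{m-1}$ does not change the span in the statement. Partition $[p]\setminus\{b\}$ into nonempty sets $\mathcal J_1,\dots,\mathcal J_{m-1}$ with $|\mathcal J_j\cap\mathcal I|\le n_j$. Choose the orthonormal basis of $u_b^\perp$ so that the $j$th orthonormalized vector has the normalized indicator of $\mathcal J_j$ as its coordinates. Polynomial interpolation shows that $\mathcal H_j$ then supplies every vector supported on $\mathcal J_j\cap\mathcal I$. □

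For $m=2$, the second assertion implies the first. In Appendices B and C, we fix the eigenvalues and apply the lemma finitely many times, with data that do not depend on $U$. For each $K$, the set of curvatures where a conclusion fails is semialgebraic, hence measurable. Fubini's theorem therefore gives the conclusions for a.e. $S$.

## B PROOF OF THE DIMENSION FORMULA

### B.1 Direct and hidden directions

A *position* is a pair $(a,b)$ with $a\ne b$; it lies in row $a$ and column $b$. For nodes that are not eigenvalues, set

$$\phi_k(x,y)=\frac{w_k(x,y)}{\prod_i(t_i-x)}=\frac{\prod_{i<k}(t_i-y)}{\prod_{i\le k}(t_i-x)}.$$

Define vectors indexed by positions, for $j<m$ and $k\le l$, by

$$A_{kj}(a,b)=v^j_{ab}\,\phi_k(\lambda_a,\lambda_b),$$

$$B_{kl}(a,b)=\frac{\partial A_{l1}(a,b)}{\partial t_k}=A_{l1}(a,b)\left(\frac{\mathbf 1\{k<l\}}{t_k-\lambda_b}-\frac1{t_k-\lambda_a}\right). \tag{B.1}$$

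Given integers $0=l_0\le l_1\le\dots\le l_q$, consider the family

$$\{A_{kj}:k\le K,\ j<m\}\ \cup\ \{B_{k,l_c}:1\le c\le q,\ l_{c-1}<k\le l_c\}. \tag{B.2}$$

Its minors are rational in $t$. A rank attained at one choice of nodes is thus attained or exceeded at a.e. choice.

**Lemma B.1 (Hidden directions count).** *Suppose $0<l_1<\dots<l_q\le K-p$, and the nodes are distinct and are not eigenvalues. Then $d_K(S)$ is at least $p$ plus the rank of (B.2).*

*Proof.* Evaluate $R$ at $(t,\epsilon\delta)$, and define $\Phi^\epsilon_{aa}=R_{aa}$ and $\Phi^\epsilon_{ab}=R_{ab}/(\epsilon\lambda_bR_{aa})$ for $a\ne b$. For small $\epsilon\ne0$, this map of $(t,\delta)$ factors smoothly through $R$, so its rank is at most $d_K(S)$. By (A.1), it extends smoothly to $\epsilon=0$, with

$$\Phi^0_{aa}=\rho(\lambda_a),\qquad \Phi^0_{ab}=\sum_{k,j}\delta_{kj}A_{kj}(a,b).$$

Lower semicontinuity of rank shows that $\Phi^0$ also has rank at most $d_K(S)$.

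Evaluate its Jacobian at $\delta_{l_c,1}=\eta^c$ for $1\le c\le q$, with all other $\delta_{kj}=0$. For each of the last $p$ steps, the derivative in $t_k$ has zero off-diagonal part, because $k>l_q$. Its diagonal entries are $\rho(\lambda_a)\lambda_a/\{t_k(t_k-\lambda_a)\}$. These form a rescaled Cauchy matrix, so the $p$ derivatives span all diagonal directions.

Modulo those directions, the derivative in $\delta_{kj}$ is $A_{kj}$. For $l_{c-1}<k\le l_c$, the derivative in $t_k$ is $\eta^c\{B_{k,l_c}+O(\eta)\}$. Taking $\eta\ne0$ small proves the claim. □

### B.2 Eliminating columns

Call a set $\mathcal E$ of positions *$n$-spanned* if, for $K=n$ and a.e. choice of nodes, the restrictions of the $A_{kj}$ span $\mathbb R^{\mathcal E}$. The empty set is $0$-spanned. Replacing $\phi_k$ by $w_k$ only rescales positions, and reversing the steps exchanges the arguments of $w_k$. Since $v^j_{ab}=v^j_{ba}$, the transpose of an $n$-spanned set is $n$-spanned.

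**Lemma B.2 (Column elimination).** *Let $0=k_0<k_1<\dots<k_q$. Assume either (i) all $l_c=0$, or (ii) $k_{c-1}<l_c<k_c$ for $1\le c\le q$. Let $\mathcal E'$ be $n$-spanned, with no position in columns $1,\dots,q$. Form $\mathcal E$ by adding at most*

$$(m-1)(k_c-k_{c-1})+l_c-l_{c-1}$$

*positions in each column $c\le q$. In case (ii), require $(c-1,c)\in\mathcal E$ for $2\le c\le q$. Then, for $K=k_q+n$ and a.e. choice of nodes, (B.2) spans $\mathbb R^{\mathcal E}$.*

*Proof.* **Step 1: choose the nodes.** Phase $c$ consists of the steps $k_{c-1}<k\le k_c$, and its last step is *terminal*. Put

$$t_{k_c}=\lambda_c+\epsilon_c,\qquad \epsilon_c=\epsilon^{\,q+1-c}.$$

Give the other steps of these phases fixed distinct nodes that are not eigenvalues. Give the last $n$ steps nodes that witness the assumption on $\mathcal E'$.

Assign to group $c$ the vectors $A_{kj}$ with $k$ in phase $c$, together with the vectors $B_{k,l_c}$ in (B.2). The $A_{kj}$ with $k>k_q$ form a final group.

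**Step 2: pass to a block-triangular limit.** Multiply position $(a,b)$ by $\epsilon_a$ if $a<b$ and $a\le q$. In case (ii), also multiply the vector $B_{k_{c-1},l_c}$ by $\epsilon_{c-1}$ for $c\ge2$. These are the only vectors of (B.2) that differentiate a terminal node.

The only small factors in $\phi_k(\lambda_a,\lambda_b)$ are $\epsilon_b$ in the numerator, when $b\le q$ and $k>k_b$, and $\epsilon_a$ in the denominator, when $a\le q$ and $k\ge k_a$. If $a<b$, the rescaling cancels the denominator factor. If $a>b$, that factor occurs only together with $\epsilon_b$, and $\epsilon_b/\epsilon_a\to0$.

All rescaled $A_{kj}$ therefore converge as $\epsilon\to0$. Their limits vanish in column $b\le q$ whenever $k>k_b$. The rescaled last factor in (B.1) also converges. In the limit, group $c$ thus vanishes in columns $b<c$, and the final group vanishes in columns $b\le q$.

On $\mathcal E'$, the final group equals the vectors of the $n$-step schedule, up to a nonzero factor for each position. It spans $\mathbb R^{\mathcal E'}$. It remains to show that group $c$ spans the chosen positions of column $c$.

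**Step 3: identify a diagonal block.** Now $t_{k_c}=\lambda_c$. Put $\nu=k_c-k_{c-1}$ and $\omega_k(x)=\prod_{k_{c-1}<i\le k}(t_i-x)$. Up to nonzero factors that depend only on the row or only on the vector, the limit of $A_{kj}(a,c)$ is $v^j_{ac}/\omega_k(\lambda_a)$. As $k$ ranges over phase $c$, the functions $1/\omega_k$ span

$$\mathcal H=\mathcal P_\nu/\omega_{k_c}.$$

Let $E$ be the set of nonterminal indices in $(l_{c-1},l_c]$. By (B.1), each $k\in E$ adds, for $j=1$, the function $1/\{\omega_{l_c}(x)(t_k-x)\}$ modulo $\mathcal H$. Its pole at $t_k$ has higher order than that of every other generator. These functions are therefore independent modulo $\mathcal H$. By counting dimensions, together with $\mathcal H$ they span

$$\mathcal H'=\mathcal P_{\nu+|E|}\Big/\Big(\omega_{k_c}\prod_{k\in E}(t_k-x)\Big).$$

In case (ii) with $c\ge2$, we have $|E|=l_c-l_{c-1}-1$. The remaining vector is the limit of $\epsilon_{c-1}B_{k_{c-1},l_c}$. Within column $c$, it is supported on row $c-1$, where it is nonzero because $v^1_{c-1,c}\ne0$. Use it to eliminate that row. In all other cases, $|E|=l_c-l_{c-1}$.

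At most $(m-1)\nu+|E|$ rows remain. Lemma A.1, with $\mathcal H_1=\mathcal H'$ and all other $\mathcal H_j=\mathcal H$, shows that they are spanned.

The limiting family spans $\mathbb R^{\mathcal E}$, so the original family does for small $\epsilon\ne0$. □

The labelling of eigenvalues is arbitrary. Case (i) therefore lets us adjoin any new columns or, by transposition, any new rows.

### B.3 Proof of Theorem 4.1

**Part (b).** Apply case (i) to all $p$ columns, with $\mathcal E'$ empty and at least $\lceil(p-1)/(m-1)\rceil$ steps per phase. The set of all positions is $K$-spanned for $K\ge K_1$. By (A.1), the off-diagonal parts of the $\delta$-derivatives span all off-diagonal directions at a.e. tied schedule. Since $K\ge p$, the node derivatives span the diagonal directions by the Cauchy determinant.

**Part (a).** Appending a step gives

$$d_K\le d_{K+1}\le d_K+m.$$

Also $d_K\le\min(mK,p^2)$. It therefore suffices to prove the lower bound for $K=\lfloor p^2/m\rfloor$ and $K=\lceil p^2/m\rceil$. For $m=p$, both equal $K_1=p$, and part (b) applies.

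Suppose $p\ge m^2+2$, and put $q=p-m+1$. Let $\mathcal E'$ contain all positions in the $m-1$ columns $b>q$. Its subset with $a\ge q$ has $m-1$ positions per column, so it is $(m-1)$-spanned by case (i). Each of the other $p-m$ rows has $m-1$ positions and can be adjoined with one step. Hence $\mathcal E'$ is $(p-1)$-spanned.

Let $r=p^2-\min(mK,p^2)$, so $0\le r\le m-1$. Let $\mathcal E$ contain all positions except $r$ of those in column $1$. For $1\le c\le q$, define

$$s_c=c(p-1)-r,\qquad k_c=\lfloor s_c/m\rfloor+1,\qquad e_c=mk_c-s_c,\qquad l_c=k_c-e_c .$$

Then $1\le e_c\le m$, so $l_c<k_c$. Moreover, $(m-1)k_c+l_c=s_c$, which is the number of positions of $\mathcal E$ in the first $c$ columns. The remaining inequalities of case (ii) follow from

$$ml_1=s_1-(m-1)e_1\ge p-m^2>0,$$

$$m(l_c-k_{c-1})=p-1-(m-1)e_c-e_{c-1}\ge p-1-m^2>0\qquad(c\ge2).$$

Finally,

$$k_q+p-1=\left\lceil\frac{s_q+1+m(p-1)}m\right\rceil=\left\lceil\frac{p^2-r}m\right\rceil=K,$$

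and so $l_q\le K-p$. Lemmas B.1 and B.2 give $d_K\ge p+|\mathcal E|=p^2-r$, as required.

**Part (c).** The lower bound is the parameter count. Part (a) gives the upper bound if $p\ge m^2+2$. Otherwise, use part (b) and

$$K_1-\frac{p^2}m\le p+\frac{p(p-m)}{m(m-1)}\le\frac{5p}2. \qquad\square$$

## C PROOF OF GLOBAL ATTAINABILITY

Concatenating schedules multiplies their residuals. We construct three kinds of factor.

### C.1 Diagonal, triangular, and mixing factors

**Lemma C.1 (Diagonal factors).** *Every real diagonal matrix $T$ is the residual of $p+1$ positive tied steps.*

*Proof.* Let $f$ have degree at most $p$, with $f(0)=1$ and $f(\lambda_a)=T_{aa}$. Put $f_M(x)=f(x)-Mx\prod_a(\lambda_a-x)$. For large $M$, it has one simple real root near each of $0,\lambda_1,\dots,\lambda_p$. The root near zero is positive, since $f_M(0)=1$ and $f_M(x)\to-\infty$ for each fixed small $x>0$. Thus $f_M(x)=\prod_{k=1}^{p+1}(1-\alpha_kx)$ with all $\alpha_k>0$, and $f_M(S)=T$. □

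For $1\le b\le p$, put $N_b=1+\sum_{i=1}^{b-1}\lceil i/(m-1)\rceil$.

**Lemma C.2 (Triangular factors).** *There is a positive tied schedule of length $N_b$ at which the leading $b\times b$ block of $R$ vanishes, and the differential of this block has image exactly the upper triangular matrices.*

*Proof.* Use $b$ phases. The first has one step, and phase $c\ge2$ has $\lceil(c-1)/(m-1)\rceil$ steps. End phase $c$ with the node $\lambda_c$, and give the other steps positive nodes that are not eigenvalues. The leading block vanishes. On this block, the node derivatives span exactly the diagonal matrices.

For $k$ in phase $c$ and $a,a'\le b$, the value $w_k(\lambda_a,\lambda_{a'})$ vanishes unless $a\le c\le a'$. The corresponding $\delta$-derivatives are thus upper triangular and vanish in the columns before $c$. At $(a,c)$ with $a<c$, they equal $v^j_{ac}/\omega_k(\lambda_a)$ up to nonzero row and vector factors, with $\omega_k$ as in Lemma B.2. Lemma A.1 shows that they span these $c-1$ positions. Descending induction on $c$ completes the proof. □

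Reversing the labels in the case $b=p$ gives the same statement for lower triangular matrices.

**Lemma C.3 (A mixing factor).** *Some positive $p$-step schedule has a residual $G$ with no zero minor.*

*Proof.* Each minor is a polynomial in $\boldsymbol\alpha$. It suffices to show that none vanishes identically, and for this we may pad with zero steps.

Fix row and column sets $\mathcal I,\mathcal J$ of equal size. Write $\mathcal I\setminus\mathcal J=\{a_1,\dots,a_s\}$ and $\mathcal J\setminus\mathcal I=\{b_1,\dots,b_s\}$, so $2s\le p$. Use the nodes $\lambda_{a_1},\lambda_{b_1},\dots,\lambda_{a_s},\lambda_{b_s}$. Set $\delta_{k1}=\epsilon$ at even steps and all other $\delta_{kj}=0$. The minor equals

$$\pm\,\epsilon^s\det\big(\dot R_{a_ib_j}\big)_{i,j\le s}\prod_{c\in\mathcal I\cap\mathcal J}\rho(\lambda_c)+O(\epsilon^{s+1}),$$

where the dot is the derivative at $\epsilon=0$. The product is nonzero. Also, $w_k(\lambda_{a_i},\lambda_{b_j})\ne0$ exactly when $2i-1\le k\le2j$. By (A.1), the matrix $(\dot R_{a_ib_j})$ is triangular. Its $i$th diagonal entry has the single contribution $k=2i$, which is nonzero because $v^1_{a_ib_i}\ne0$. □

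### C.2 Proof of Theorem 4.3

Let $F$ be the target, and let $Z=I-F$ have rank $r$.

**Step 1: factor the target.** By Jacobi's complementary minor identity, $G^{-1}$ has no zero minor. For invertible diagonal $T_1,T_2$, put

$$Z'=G^{-1}T_1^{-1}ZT_2^{-1}G^{-1}.$$

By Cauchy–Binet, the leading minor of $Z'$ of order $i\le r$ is a polynomial in the entries of $T_1^{-1}$ and $T_2^{-1}$. Each minor of $Z$ of order $i$ multiplies a different monomial, with a nonzero constant factor. We can therefore choose $T_1,T_2$ so that the first $r$ leading minors are nonzero. Gaussian elimination gives

$$Z'=Y_0JX_0,\qquad J=\operatorname{diag}(I_r,0),$$

with $Y_0$ invertible lower triangular and $X_0$ invertible upper triangular.

**Step 2: realize the triangular product exactly.** Take the schedule of Lemma C.2 with $b=p$, and a linear right inverse $L$ of its differential in the coordinates $\boldsymbol\alpha$. For upper triangular $X$, adding $\epsilon L(X)$ to the schedule produces a residual $\epsilon\,\mathcal X_\epsilon(X)$. Here $\mathcal X_\epsilon(X)$ is polynomial in $(\epsilon,X)$, and $\mathcal X_0(X)=X$. Define $\mathcal Y_\epsilon(Y)$ likewise for lower triangular $Y$.

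For $(\epsilon,Y,X)$ near $(0,Y_0,X_0)$, both schedules are positive, and

$$\Psi_\epsilon(Y,X)=\mathcal Y_\epsilon(Y)\,J\,\mathcal X_\epsilon(X)$$

lies in the manifold of rank-$r$ matrices. The differential of $\Psi_0$ at $(Y_0,X_0)$ has image

$$\{Y_0(YJ+JX)X_0:\ Y\text{ lower triangular},\ X\text{ upper triangular}\}.$$

The middle factors range over all matrices with zero lower-right $(p-r)\times(p-r)$ block. This is the tangent space of the manifold at $J$, so $\Psi_0$ is a submersion at $(Y_0,X_0)$. The implicit function theorem gives a small $\epsilon\ne0$ and matrices $Y,X$ with $\Psi_\epsilon(Y,X)=Z'$.

**Step 3: concatenate.** We have

$$Z=T_1\cdot G\cdot\epsilon\mathcal Y_\epsilon(Y)\cdot\epsilon^{-2}J\cdot\epsilon\mathcal X_\epsilon(X)\cdot G\cdot T_2 .$$

Each of the seven factors is the residual of a positive schedule. Their total length is

$$3(p+1)+2p+2N_p\le\frac{p(p-1)}{m-1}+7p+3 .$$

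For a larger budget, begin with small positive tied steps having invertible residual $R_0$, and apply the construction to $ZR_0^{-1}$. Finally, a polynomial image of $\mathbb R^{mK}$ is null when $mK<p^2$. □

## D PROOF OF THE RETUNING THRESHOLD

**Part (a).** The Jacobian has rank $p^2$ at a.e. $\boldsymbol\alpha_0$. The implicit function theorem solves $F_{\boldsymbol\alpha}(S)=F^\star$ with $\boldsymbol\alpha$ near $\boldsymbol\alpha_0$, for all $(S,F^\star)$ near $(S_0,F_0)$. This schedule lies in the box, and (1) gives the risk difference. Theorem 4.1(b) gives the statement for tied schedules.

**Part (b).** Assume $mK<p^2$. We first show that the joint map $(S,\boldsymbol\alpha)\mapsto F_{\boldsymbol\alpha}(S)$ has rank greater than $mK$ somewhere.

Let $b\le p$ be maximal with $N_b\le K$. Pad the schedule of Lemma C.2 with zero steps. The antisymmetric parts of its schedule derivatives span at least $\binom b2$ dimensions, and this persists at nearby tied schedules.

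At a tied schedule, the derivative of $R=\rho(S)$ in a symmetric direction multiplies each entry by the corresponding divided difference of $\rho$. Each divided difference is a nonzero polynomial in the step sizes, as a schedule with one nonzero step shows. At a suitable nearby tied schedule, the curvature derivatives therefore span all symmetric matrices. The joint rank is at least

$$\binom{p+1}2+\binom b2=pb+\binom{p-b+1}2. \tag{D.1}$$

If $b=p$, this is $p^2>mK$. Otherwise, write $b=(m-1)f+h$ with $0\le h<m-1$. Maximality gives

$$K\le N_{b+1}-1=\tfrac12(f+1)(b+h).$$

If $f=0$, then $mK\le mb\le pb$. If $f\ge1$, then $m(f+1)/2\le(m-1)f+1=b-h+1$, so

$$mK\le(b-h+1)(b+h)\le b(b+1)\le pb .$$

In both cases, (D.1) exceeds $mK$.

Now fix any $S\succ0$. The Zariski closure of $\{F_{\boldsymbol\alpha}(S):\boldsymbol\alpha\in\mathbb R^{K\times m}\}$ has dimension at most $mK$, so it cannot contain the image of the joint map. Some polynomial thus vanishes on this family but not identically on that image. For a.e. $(S_0,\boldsymbol\alpha_0)$, the filter $F_0$ is consequently outside the family.

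The membership relation is semialgebraic, so Fubini's theorem reverses the quantifiers. For a.e. $(S_0,\boldsymbol\alpha_0)$ and a.e. $S$, no schedule has filter $F_0$. On the task $(S,\Sigma,F_0)$, identity (1) and compactness of the box give $\Delta\mathcal R>0$.

Such curvatures lie arbitrarily close to $S_0$. Combining both parts with Theorem 4.1(a) proves the equivalence in Theorem 4.2. □

## E PROOF OF ATTAINABILITY WITH MEMORY

Put $s=\lfloor\sqrt{m-1}\rfloor$ and $n=\lceil p/s\rceil$.

**Lemma E.1 (Two-sided Krylov span).** *For a.e. $S$,*

$$\operatorname{span}\{S^iCS^j:\ 0\le i,j\le n,\ C\in\mathcal D\}=\mathbb R^{p\times p}. \tag{E.1}$$

*Proof.* Spanning is the nonvanishing of a minor that is polynomial in $S$, so one example suffices. Split the columns of $U$ into $n$ nonempty clusters $U_1,\dots,U_n$, each of size at most $s$.

**Step 1: choose the eigenvectors.** We claim that for a.e. $U$, the space $U_c^\top\mathcal DU_d$ contains all matrices of its size when $c\ne d$, and all symmetric matrices when $c=d$. One example for each pair $(c,d)$ again suffices. These properties are invariant under a change of basis within a cluster.

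Suppose $c\ne d$, with cluster sizes $s_1,s_2$. Since $s_1s_2+1\le m$, we can select one coordinate in each of $s_1s_2+1$ groups. Label them by the pairs $(i,j)\in[s_1]\times[s_2]$ and by $0$. Let $X$ and $Y$ have rows $e_i^\top$ and $e_j^\top$ at coordinate $(i,j)$, rows $\mathbf 1^\top$ and $-\mathbf 1^\top$ at coordinate $0$, and zero rows elsewhere. Both have full column rank, $X^\top Y=0$, and $X^\top\mathcal DY$ contains every $e_ie_j^\top$. Orthonormalize each matrix and complete to an element of $SO(p)$.

For $c=d$, place the rows $(e_i+e_j)^\top$, $i\le j$, in different groups. Their outer products span the symmetric matrices. This proves the claim; fix such a $U$.

**Step 2: cluster the eigenvalues.** Set $\lambda_a=c+\epsilon a$ for $a$ in cluster $c$. Let $\ell_1,\dots,\ell_n\in\mathcal P_n$ be the Lagrange polynomials at $1,\dots,n$.

As $\epsilon\to0$, the matrix $\ell_c(S)C\ell_d(S)$ tends to the matrix whose only possibly nonzero block is $U_c^\top CU_d$. These limits span all off-diagonal blocks and all symmetric diagonal blocks. The span in (E.1) also contains $\epsilon^{-1}\ell_c(S)(SC-CS)\ell_c(S)$, which has entries

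$$\epsilon^{-1}\ell_c(\lambda_a)\ell_c(\lambda_b)(\lambda_a-\lambda_b)\,C_{ab}.$$

Every entry has a finite limit. The limiting diagonal block $c$ has entries $(a-b)C_{ab}$, and the other diagonal blocks vanish. These limits supply all antisymmetric diagonal blocks. Together the limits span $\mathbb R^{p\times p}$, so (E.1) holds for small $\epsilon>0$. □

**Proof of Theorem 4.4.** By Lemma E.1, write $FS^{-1}=\sum_{i,j=0}^nS^iC^{(i,j)}S^j$ with $C^{(i,j)}\in\mathcal D$. We have $g_0=Sz$ and $Sx_k=g_0-g_k$, so each further gradient supplies one multiplication by $S$.

First take $x_k=S^{k-1}g_0$ for $1\le k\le n$. The vectors $y_i=\sum_jC^{(i,j)}S^jg_0$ are then $\mathcal D$-linear combinations of $g_0,\dots,g_n$. Next take

$$x_{n+1}=y_n,\qquad x_{n+1+i}=y_{n-i}+g_0-g_{n+i}\quad(1\le i\le n).$$

Every update has the form (3), and Horner's rule gives $x_{2n+1}=\sum_iS^iy_i=Fz$. When $m=p$, the inequality $p\le(s+1)^2$ gives $n\le s+3$, so $2n+1\le2\sqrt p+7$.

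Conversely, the filter of (3) is polynomial in $mK(K+1)/2$ parameters. Its image is null whenever this number is less than $p^2$. □
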